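# Small Residuals Certify Global Optimality for Pose Graphs that Cover a Planar Region without Holes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study when a local solver for planar pose graph optimization has found the global optimum. We consider graphs that cover a planar region with bounded pose density, degree and sensing range, in which nearby poses are joined by short paths and the measurement covariances are uniformly comparable. If the region has no holes and the measurement errors are uniformly small, we prove that a stationary point whose residuals are all below a constant is the unique global optimum. The constant, which we do not compute, is independent of the number of poses and of the shape of the region. Each hole adds one inequality on the load carried around it, and this inequality cannot be dropped. Without holes, Gauss-Newton with exact position updates has a basin of attraction of uniform size in measurement space. While the assumptions persist and the residuals stay small, one iteration per new measurement tracks the global optimum. Under Gaussian noise the residuals are small with high probability if the noise variance times the width of the region is small, up to logarithmic factors.**

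## I. Introduction

Pose graph optimization estimates the poses of a robot from noisy measurements of their relative placements. It is a large non-convex least squares problem, usually solved by a local method such as Gauss-Newton. A practitioner who sees a small residual on every edge takes the result to be the global optimum. This paper identifies a wide class of planar maps on which that inference is correct, with a meaning of "small" that does not change as the map grows.

**Related work.** Carlone [1] asked why common instances are so well behaved. For spherical covariances and known $2\pi$ corrections, he showed that a small optimal residual yields a basin of attraction and a region of uniqueness. His first condition asks the ratio of orientation to position weights to exceed an inter-nodal distance times $\lambda^{-1/2}$, where $\lambda$ is the least eigenvalue of the reduced Laplacian. With $n$ free poses, $\lambda\le\deg(0)/n$. For fixed sensors and bounded degrees, the condition therefore fails on every large map. Detailed descriptions of the minima exist for very small graphs [2].

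Lagrangian duality gives an optimality certificate whenever the duality gap vanishes [3], [4]. Ding *et al.* [5] recently derived from it an explicit noise bound in terms of a spectral gap. Section V shows that this certificate can fail on a square map with errors of order $1/n$. Incremental solvers [6] are widely used, and the recent analysis [7] concerns their convergence to a stationary point.

The closest ideas come from elasticity. John [8] proved uniqueness of small-strain equilibria with a clamped boundary. Spector and Spector [9] extended this to partly clamped bodies, using geometric rigidity [10]. Their thresholds depend on the body, and we borrow from them the use of rigidity to turn equilibrium into minimality. Pinkall and Tervooren [11] studied a continuum model with a free boundary, analogous to noise-free measurements. They showed that its stable equilibria on simply connected planar domains are rigid motions, and that this fails on an annulus. We also use Maxwell's stress function [12], Whitney covers [13], and a discrete form of Hardy's inequality for simply connected domains [14].

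**Contribution.** We work under a local covering assumption, stated in Section II, with one parameter $K$. All our constants depend on $K$ alone. The results are as follows.

- With uniformly small noise and no holes, a stationary point with uniformly small residuals is the unique global optimum. With holes, one more inequality per hole suffices (Theorem 3).
- Without holes, Gauss-Newton with exact position updates converges to that point from a sublevel set of uniform height (Theorem 4).
- If the graph grows by short loop closures, never has holes, and keeps small noise and residuals, one iteration per measurement tracks the global optimum (Theorem 5).
- Without holes, Gaussian noise of variance $\sigma^2$ gives small residuals with high probability when $\sigma^2\rho$ is small up to logarithmic factors. Here $\rho$ is the radius of the widest room (Theorem 6).

No bound on the accumulated orientation drift or on the spectral gap is needed. The main step splits the residual of a stationary point into separately balanced pieces, each supported on a disc inside the map or on a bounded set of edges. Rigidity is then needed only on discs, however flexible the whole map is.

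**Remark.** The results are planar and the constants are not evaluated. They establish scaling laws, and do not yet give a numerical tolerance for a solver.

**Notation and Preliminaries.** The graph $\mathcal G$ has nodes $0,\dots,n$ and $m$ directed edges $e=(i,j)$. The plane is $\mathbb C$, with imaginary unit $\iota$. For an edge vector $v=(v_e)$, $\|v\|_b$ is the $\ell^b$ norm of the Euclidean lengths $|v_e|$, and $\|v\|_{b,P}$ is its restriction to an edge set $P$. A function of the nodes is evaluated on an edge at its tail. The Euclidean inner product is $\langle\cdot,\cdot\rangle$.

A *circulation* assigns elements of a vector space to the edges, with inflow equal to outflow at each node. A walk is identified with its signed edge counts. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

## II. Problem Formulation

A configuration $x$ consists of poses $x_i=(p_i,\theta_i)\in\mathbb C\times\mathbb R$. Put $u_i=e^{\iota\theta_i}$ and $\Delta_e=p_j-p_i$. The measurement predicted on $e=(i,j)$ is

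$$\mu_e(x)=(\bar u_i\Delta_e,\ \theta_j-\theta_i)\in\mathbb C\times\mathbb R=\mathbb R^3. \tag{1}$$

Given measurements $y_e$ and information matrices $\Omega_e$, the cost is

$$f(x)=\|\mu(x)-y\|_\Omega^2,\qquad \|v\|_\Omega^2=\sum_e v_e^\top\Omega_ev_e. \tag{2}$$

As in [1], each measured angle has been made a real number by choosing a multiple of $2\pi$, its *regularization term*. Pose $0$ is held fixed. Since $\mu$ is invariant under a common rigid motion of all poses, we may release it in proofs. On a connected graph $\mu(x)$ determines $x$, and $f$ attains its minimum.

A *Gauss-Newton iteration* $x\mapsto x^+$ solves the linearization of (2) at $x$ and adds the resulting increment to $\theta$. It then minimizes $f$ exactly over $p$, which is a linear least squares problem. This is the separable iteration of [15].

A *cell* is a closed unit square with integer corners. A *region* $\mathcal M$ is the interior of a finite union of cells, assumed connected. Its *holes* are the bounded components of $\mathbb C\setminus\mathcal M$, and $\ell_O$ is the perimeter of the hole $O$. The *depth* of $z$ is $D(z)=\operatorname{dist}(z,\mathbb C\setminus\mathcal M)$, and the *width* is $\rho=\max\{1,\max D\}$. The *walking distance* $d_{\mathcal M}$ is the infimum of the lengths of paths in $\mathcal M$.

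*Assumption 1 (Covering):* There are a region $\mathcal M$, a reference configuration $x^\circ$ with positions in $\mathcal M$, and a number $K\ge1$ such that:

- (a) each $z\in\mathcal M$ has a pose $i(z)$ with $d_{\mathcal M}(z,p^\circ_{i(z)})\le K$, each cell contains at most $K$ reference positions, and all degrees are at most $K$;
- (b) each edge satisfies $d_{\mathcal M}(p_i^\circ,p_j^\circ)\le K$, and any two poses $i,j$ are joined by an undirected path of at most $K(1+d_{\mathcal M}(p^\circ_i,p^\circ_j))$ edges;
- (c) $K^{-1}\mathbf I_3\preceq\Omega_e\preceq K\mathbf I_3$ for all $e$.

This assumption is in force throughout. Usually $x^\circ$ is the ground truth. Edges may cross, and covariances may be anisotropic and may couple position with orientation. Since $f$ can be rescaled, (c) does not fix the noise level. Walls attached to the outside are not holes, so any tree of rooms and corridors is a region without holes.

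## III. Convergence Analysis

The analysis rests on the following published result.

*Theorem 1 (Geometric rigidity; [10, Thm. 3.1], [16, Sec. 2.4]):* Let $b\in\{2,4\}$. There is an absolute constant $C$ such that, for every disc $U$ and every Lipschitz map $\Psi:U\to\mathbb R^2$, some $R\in\mathrm{SO}(2)$ satisfies

$$\int_U|\nabla\Psi-R|^b\le C\int_U\operatorname{dist}^b(\nabla\Psi,\mathrm{SO}(2)).$$

Let $\mathcal T_x$ be the range of the Jacobian of $\mu$ at $x$. The element generated by position and angle increments $(q,\psi)$ is

$$t_e=\big(\bar u_i(q_j-q_i-\iota\psi_i\Delta_e),\ \psi_j-\psi_i\big). \tag{3}$$

A *self-stress* at $x$ is an edge vector $r\perp\mathcal T_x$. Thus $x$ is stationary exactly when $\Omega(\mu(x)-y)$ is a self-stress. To $r_e=(\bar u_iF_e,T_e)$, viewed as a force and a torque, we associate its *wrench*, the affine function

$$A_e(w)=T_e+\operatorname{Re}\big(\bar F_e\,\iota(p_j-w)\big),\qquad w\in\mathbb C. \tag{4}$$

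The *size* of an affine function $A$ at $w$ is $|A(w)|+|\nabla A|$. It changes by a bounded factor when $w$ moves a bounded distance. The map $r_e\mapsto A_e$ is a linear bijection, and the size of $A_e$ at $p_j$ is comparable to $|r_e|$.

*Lemma 1:* The vector $r$ is a self-stress if and only if $(A_e)$ is a circulation.

*Proof.* Rotate a single pose about $w$ at unit rate. By (3), an edge entering that pose contributes $A_e(w)$ to $\langle r,t\rangle$, and an edge leaving it contributes $-A_e(w)$. These motions generate $\mathcal T_x$. □

We next define the load on a hole. Let $\mathcal H$ be the graph on the cells of $\mathcal M$ in which cells sharing a side are adjacent. Assign each pose to a cell containing its reference position. Assign each edge $e$ a shortest path $\gamma_e$ in $\mathcal H$ between the cells of its endpoints.

A circulation $A$ on $\mathcal G$ then gives a circulation on $\mathcal H$. Like any finitely supported circulation on the square grid, it has a unique finitely supported potential $\Lambda$:

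$$\sum_eA_e\gamma_e=\sum_{z\in\mathbb Z^2}\Lambda(z)\,\partial z. \tag{5}$$

Here $\partial z$ is the counterclockwise cycle of the four cells around $z$. The flow across a lattice segment $[z,z']$ is $\pm(\Lambda(z)-\Lambda(z'))$. No flow crosses a segment outside $\mathcal M$. Hence $\Lambda$ vanishes on the unbounded component of $\mathbb C\setminus\mathcal M$ and has a single value $\Lambda_O$ on each hole.

For a self-stress $r$, $\Lambda_O$ is the net wrench across any cut from $O$ to the outside. Fix the center $z_O$ of a cell of $\mathcal M$ touching $O$, and put

$$F_O=|\nabla\Lambda_O|,\qquad T_O=|\Lambda_O(p_{i(z_O)})|,\qquad B(r)=\max_O\,(\ell_O^2F_O+\ell_OT_O).$$

Without holes, $B(r)=0$.

Call $x$ *regular* if $\|\mu(x)-\mu(x^\circ)\|_\infty\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(K)\le1$ is fixed in Appendix I. Only relative poses are constrained, so a regular configuration may drift far from $x^\circ$ and overlap itself.

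For another configuration $x'$, put $\varphi=\theta'-\theta$. A *difference* of $x'$ and $x$ is a vector $d$ equal to $\mu(x')-\mu(x)$ up to multiples of $2\pi$ in its angular entries. Thus

$$d_e=(\bar u_is_e,\eta_e),\qquad p'_j-p'_i=e^{\iota\varphi_i}(\Delta_e+s_e),\qquad \eta_e\equiv\varphi_j-\varphi_i \pmod{2\pi}. \tag{6}$$

Appendix I constructs edge sets $P\subset P^*$, called *patches*, which do not depend on $x$. Each edge belongs to at most $C$ of the sets $P^*$, and the reference positions in each $P^*$ have diameter at most $C\rho$. The section proceeds as follows:

- Lemma 2 shows that each patch is rigid;
- Lemma 3 splits a self-stress among the patches and holes;
- Lemma 4 and Theorem 2 bound the work of a self-stress;
- Theorems 3 and 4 deduce optimality and convergence.

*Lemma 2:* Let $x$ be regular, $P$ a patch, and $b\in\{2,4\}$. For every $x'$ and every difference $d$, some $\alpha\in\mathbb R$ satisfies

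$$\|e^{\iota\varphi}-e^{\iota\alpha}\|_{b,P}\le C\|d\|_{b,P^*}.$$

For every $t\in\mathcal T_x$ generated by $(q,\psi)$, some $\alpha\in\mathbb R$ satisfies $\|\psi-\alpha\|_{b,P}\le C\|t\|_{b,P^*}$.

*Proof.* See Appendix I. □

A *weight* is a function $\omega(z)=\exp(\pm|z-z_*|/L)$ with $z_*\in\mathbb C$ and $L\ge\rho$. Put $\omega_e=\omega(p_i^\circ)$, $\|v\|_{[\omega]}^2=\sum_e\omega_e|v_e|^2$, and $\Gamma=1+\log\rho$.

*Lemma 3:* Let $r$ be a self-stress at a regular configuration.

- (i) We have $r=\sum_Pr_P+\sum_Or_O$, where $r_P$ is a self-stress supported on $P$ with $\|r_P\|_\infty\le C(\|r\|_\infty+B(r))$. The term $r_O$ carries the wrench $\Lambda_O$ around a closed walk of at most $C\ell_O$ steps through $i(z_O)$. Together, these walks use each edge at most $C$ times.
- (ii) Without holes, $\sum_P\|r_P\|_{[\omega]}^2\le C\Gamma\|r\|_{[\omega]}^2$ for every weight.
- (iii) Without holes, every complex-valued circulation $F$ is a sum of circulations $F_P$ supported on the patches, with $\|F_P\|_\infty\le C\|F\|_\infty$.

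*Proof.* See Appendix II. □

*Lemma 4:* Let $r$ be a self-stress at a regular $x$, supported on a patch $P$. Let $d$ be a difference of $x'$ and $x$, and let $(a,b)$ be $(\infty,2)$ or $(2,4)$. Then:

- (i) $|\langle r,d\rangle|\le C\|r\|_a\|d\|_{b,P^*}^2$;
- (ii) if $x'$ is regular and $t'\in\mathcal T_{x'}$, then $|\langle r,t'\rangle|\le C\|r\|_a\|d\|_{b,P^*}\|t'\|_{b,P^*}$.

*Proof.* Rotating $x'$ as a whole changes neither $d$ nor $\mathcal T_{x'}$. By Lemma 2 we may therefore assume $\|e^{\iota\varphi}-1\|_{b,P}\le C\|d\|_{b,P^*}$.

For (i), let $t\in\mathcal T_x$ be generated by $q_i=p_i'-p_i$ and $\psi_i=\sin\varphi_i$. By (3) and (6),

$$d_e-t_e=\Big(\bar u_i\big[(1-e^{\iota\varphi_i})s_e+(1-\cos\varphi_i)\Delta_e\big],\ \ \eta_e-\sin(\varphi_i+\eta_e)+\sin\varphi_i\Big).$$

The last entry has modulus at most $|\eta_e|(1-\cos\varphi_i)+\eta_e^2/2$, and $|\Delta_e|\le K+1$. Hence $|d_e-t_e|\le C(|e^{\iota\varphi_i}-1|^2+|d_e|^2)$. Since $\langle r,t\rangle=0$, Hölder's inequality gives (i).

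For (ii), let $(q,\psi)$ generate $t'$. Subtracting an infinitesimal rotation of all poses and applying Lemma 2 at $x'$, we may assume $\|\psi\|_{b,P}\le C\|t'\|_{b,P^*}$. By (3), $|q_j-q_i|\le|t'_e|+C|\psi_i|$. If $t\in\mathcal T_x$ has the same generators, then

$$|t'_e-t_e|\le|e^{\iota\varphi_i}-1|\,|q_j-q_i|+|\psi_i|\,|d_e|.$$

Use $\langle r,t\rangle=0$ and Hölder's inequality again. □

*Theorem 2 (Uniform curvature bound):* Let $r$ be a self-stress at a regular $x$. For every configuration $x'$ and every difference $d$ of $x'$ and $x$,

$$|\langle r,d\rangle|\le C\big(\|r\|_\infty+B(r)\big)\|d\|_2^2. \tag{7}$$

*Proof.* Split $r$ by Lemma 3. The sum of the patch terms obeys (7), by Lemma 4(i) and the bounded overlap of the sets $P^*$.

For a hole, let the walk visit $i_0,\dots,i_\ell$, with $i_0=i_\ell=i(z_O)$ and $\ell\le C\ell_O$. Rotate $x'$ so that $\varphi_{i_0}=0$. Let $\psi_l$ be the signed sum of the $\eta_e$ over the first $l$ steps, and let $S$ be the sum of the $|d_e|$ over all steps. Then $\psi_l\equiv\varphi_{i_l}$ modulo $2\pi$, and $|\psi_l|\le S$.

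On each step define $t_e$ by (3), using $q=p'-p$ and the values $\psi_l$ at its two ends. If $\psi$ is the value at the tail, then

$$d_e-t_e=\big(\bar u_i[(1-e^{\iota\psi})s_e+(1+\iota\psi-e^{\iota\psi})\Delta_e],\ 0\big).$$

These remainders contribute at most $CF_O\,\ell S^2$ to $|\langle r_O,d\rangle|$.

Let $F$ be the force of $\Lambda_O$. By (4), the contribution of $t_e$ on a step is the increment of $\operatorname{Re}(\bar Fq_{i_l})+\psi_l\Lambda_O(p_{i_l})$. These increments sum to $\psi_\ell\Lambda_O(p_{i_0})$. Since $\psi_\ell\in2\pi\mathbb Z$, we have $|\psi_\ell|\le\psi_\ell^2\le S^2$.

Thus $|\langle r_O,d\rangle|\le C(\ell F_O+T_O)S^2$. Finally, $S^2\le\ell\sum|d_e|^2$, the sum running over the steps. Summing over the holes proves (7). □

We can now state the main result.

*Theorem 3 (Global optimality):* There is $\varepsilon=\varepsilon(K)>0$ with the following property. Under Assumption 1, let $x^*$ be a stationary point of (2) such that:

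- **Condition 1** (noise): $\|y-\mu(x^\circ)\|_\infty\le\varepsilon$;
- **Condition 2** (residuals): $\|\mu(x^*)-y\|_\infty\le\varepsilon$;
- **Condition 3** (holes, if any): $B(r^*)\le\varepsilon$, where $r^*=\Omega(\mu(x^*)-y)$.

Put $E(x)=\|\mu(x)-\mu(x^*)\|_\Omega$. Then every configuration $x$ satisfies

$$\tfrac12E(x)^2\le f(x)-f(x^*)\le\tfrac32E(x)^2. \tag{8}$$

In particular, $x^*$ is the unique global minimizer, and the only stationary point satisfying Conditions 2 and 3. It remains the unique minimizer in $\mathrm{SE}(2)^n$ when the regularization terms are optimized as well.

*Proof.* For $\varepsilon\le\varepsilon_0/2$, the point $x^*$ is regular. With $d=\mu(x)-\mu(x^*)$,

$$f(x)-f(x^*)=\|d\|_\Omega^2+2\langle r^*,d\rangle.$$

By Theorem 2, the last term has modulus at most $C\varepsilon\|d\|_\Omega^2$. This gives (8) when $C\varepsilon\le1/2$. Changing the regularization terms in $f(x)$ only replaces $d$ by another difference, to which Theorem 2 also applies. Equal cost forces $d=0$. □

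If the estimate itself satisfies Assumption 1, one may take $x^\circ=x^*$. The hypotheses then involve only computed quantities.

To analyze the iteration, we need to know that a linear step can nearly be realized. This holds even if the step turns distant parts of the map through large angles.

*Lemma 5:* Suppose there are no holes. Let $x$ be regular and let $(q,\psi)$ generate $t\in\mathcal T_x$. Then some positions $p'$ satisfy

$$\|\mu(p',\theta+\psi)-\mu(x)-t\|_1\le C\|t\|_2^2.$$

*Proof.* Put $s_e=q_j-q_i-\iota\psi_i\Delta_e$ and $v_e=e^{\iota\psi_i}(\Delta_e+s_e)$. The left side equals $\sum_e|p'_j-p'_i-v_e|$. By duality, its minimum is the maximum of $|\sum_e\bar F_ev_e|$ over complex circulations with $\|F\|_\infty\le1$.

Split $F$ by Lemma 3(iii). On a patch, take $\alpha$ from the second part of Lemma 2 with $b=2$, and put $\psi'=\psi-\alpha$. Then

$$e^{-\iota\alpha}v_e=\big[(1-\iota\alpha)\Delta_e+q_j-q_i\big]+(e^{\iota\psi_i'}-1-\iota\psi_i')\Delta_e+(e^{\iota\psi'_i}-1)s_e.$$

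The bracket is the increment of a function of the nodes, so it sums to zero against $F_P$. The other terms contribute at most $C\|t\|_{2,P^*}^2$. Sum over the patches. □

*Theorem 4 (Basin of attraction):* The constant $\varepsilon(K)$ can be chosen so that the following also holds. Suppose there are no holes, let $x^*$ satisfy the hypotheses of Theorem 3, and put $\delta=\|\mu(x^*)-y\|_\infty$. Whenever $E(x)\le\varepsilon$,

$$E(x^+)\le C\big(\delta+E(x)\big)E(x)\le\tfrac12E(x). \tag{9}$$

Hence the iteration converges to $x^*$ from every $x$ with $f(x)\le f(x^*)+\varepsilon^2/2$.

*Proof.* For small $\varepsilon$ the point $x$ is regular. Write $E=E(x)$ and $d=\mu(x^*)-\mu(x)$, and let $\Pi$ be the $\Omega$-orthogonal projector onto $\mathcal T_x$. The linearized problem yields

$$t=\Pi(y-\mu(x))=d-v-v',\qquad v=d-\Pi d,\qquad v'=\Pi(\mu(x^*)-y).$$

Since $\Omega v$ is a self-stress at $x$, Theorem 2 gives

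$$\|v\|_\Omega^2=\langle\Omega v,d\rangle\le C\|v\|_\Omega E^2.$$

Lemmas 3(i) and 4(ii), applied at $x^*$, give

$$\|v'\|_\Omega^2=\langle r^*,v'\rangle\le C\delta E\|v'\|_\Omega.$$

Thus $\|t-d\|_\Omega\le C(\delta+E)E$. Lemma 5 now supplies a configuration $x'$, with the same angles as $x^+$, such that $E(x')\le C(\delta+E)E$. Since $f(x^+)\le f(x')$, (8) gives $E(x^+)^2\le3E(x')^2$. This proves (9) for small $\varepsilon$, and the last claim follows from (8). □

## IV. Relevance in Practical Applications

### A. Influence of incremental operation

Suppose the measurements arrive one at a time, producing graphs $\mathcal G_1\subset\dots\subset\mathcal G_m$ from the single pose $0$, with costs $f_1,\dots,f_m$. We call this sequence an *exploration without holes* if:

- every $\mathcal G_k$ satisfies Assumption 1 on some region without holes, with the same $K$ and $x^\circ$;
- every new edge either attaches a new pose or joins two poses at most $K$ edges apart.

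The *online method* places a new pose, if there is one, so that the new residual is zero. It then performs one Gauss-Newton iteration on $f_k$, obtaining $x^{(k)}$.

*Theorem 5:* Consider an exploration without holes with $\|y-\mu(x^\circ)\|_\infty\le\delta\le c$. Suppose that, for each $l<k$, either $x^{(l)}$ or a global minimizer of $f_l$ has all residuals at most $\delta$. Then $f_k$ has a unique global minimizer $x_k^*$, and

$$\|\mu(x^{(k)})-\mu(x_k^*)\|_\Omega\le C\delta^2.$$

Further iterations on $f_k$ converge to $x_k^*$.

*Proof.* We prove by induction that $x_k^*$ satisfies the hypotheses of Theorem 3 and that $\|\mu(x^{(k)})-\mu(x^*_k)\|_2\le\delta$. This is trivial for $k=0$.

At step $k$, both $x^*_{k-1}$ and $x^{(k-1)}$ have residuals at most $2\delta$ on the old edges. Their residuals on the new edge are at most $C\delta$. Indeed, a new pose is placed with zero residual. For a loop closure, the prediction is a composition of at most $K$ relative poses, each within $3\delta$ of its reference value.

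Let $x_k^*$ be any global minimizer of $f_k$, and let $f_{\rm new}$ be the cost of the new edge. From $f_k(x_k^*)\le f_k(x^*_{k-1})$ and (8) for $f_{k-1}$,

$$\tfrac12\|\mu(x_k^*)-\mu(x_{k-1}^*)\|_{\Omega}^2+f_{\rm new}(x_k^*)\le C\delta^2,$$

where the norm is over the old edges. So $x_k^*$ has residuals at most $C\delta$, and Theorem 3 applies to it.

It also follows that the starting point of the iteration has $E\le C\delta$, with $C$ independent of $k$. By (9), $E(x^{(k)})\le C\delta^2$. For small $c$ this closes the induction, and Theorem 4 gives the last claim. □

**Practical use.** While no hole forms and the noise is small, a robot need only watch its largest residual to know that it is following the global optimum. This favors exploring by many short loop closures, rather than encircling unmapped space.

### B. Influence of measurement uncertainty and width

The preceding results assume small residuals. The next one derives them from the noise model.

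*Theorem 6:* Suppose there are no holes, and $y=\mu(x^\circ)+\xi$ with independent $\xi_e\sim\mathcal N(0,\sigma^2\Omega_e^{-1})$. For $0<\kappa\le1/2$, put

$$\Sigma=\sigma^2\rho\,(1+\log\rho)^{3/2}\log(m/\kappa).$$

If $\Sigma\le c$, then with probability at least $1-\kappa$ the cost has a unique global minimizer, all errors and optimal residuals are at most $C\sqrt\Sigma$, and Theorems 3 and 4 apply. For an exploration without holes whose regions have width at most $\rho$, the conclusion of Theorem 5 holds at all times simultaneously with this probability, with $\delta=C\sqrt\Sigma$.

*Proof.* See Appendix III. □

**Practical use.** For rooms of bounded width, the theorem allows $\sigma$ of order $(\log n)^{-1/2}$, whatever the length and branching of the corridors. Since $\rho\le C\sqrt n$, it always allows $\sigma$ of order $n^{-1/4}$ up to logarithms. We do not claim that the dependence on $\rho$ is optimal.

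## V. Worked Examples

Both examples have $\Omega_e=\mathbf I_3$ and $\theta^\circ=0$, and satisfy Assumption 1 with an absolute $K$. We choose a self-stress $r$ at $x^\circ$ and set $y=\mu(x^\circ)-r$. Then $x^\circ$ is stationary, with residual $r$. We write $p_i$ for $p_i^\circ$.

**One hole defeats the residual test.** For $N\ge3$, let $\mathcal M$ consist of the boundary cells of $[0,N+1]\times[0,3]$. Put a pose at each cell center and join the poses in a counterclockwise cycle. Take

$$r_e=(-\tau,\,-\tau\operatorname{Im}p_j),\qquad \tau=40/N^2.$$

Every edge carries the wrench $-\tau\operatorname{Im}w$, so $r$ is a self-stress, and $\|r\|_\infty\le3\tau$.

Number the bottom poses $0,\dots,N$. Put $\psi_l=\sin(2\pi l/N)$, $q_0=0$ and $q_{l+1}=q_l+\iota\psi_l$, so that $q_N=0$. Leave the other poses unmoved. Along $x^\circ+s(q,\psi)$, the predicted translation on the $l$-th bottom edge is

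$$e^{-\iota s\psi_l}(1+\iota s\psi_l)=1+s^2\psi_l^2/2+O(s^3).$$

The cost therefore changes by

$$\tfrac N2\big(4\sin^2(\pi/N)-\tau\big)s^2+O(s^3),$$

which is negative for small $s\neq0$. Noise and residuals are $O(N^{-2})$, yet $x^\circ$ is not even a local minimum. This is Euler buckling.

Here $\ell_O=2N$, $F_O=\tau$ and $T_O\le3\tau$. Thus Condition 3 cannot be removed, and the exponent in $\ell_O^2F_O$ cannot be lowered.

**The duality certificate fails much earlier.** Take the unit triangular lattice inside $(0,N)^2$. Around an interior node $v$, put $\nu_e=1$ on the six rim edges and $\nu_e=-1$ on the six spokes. Then $r_e=(\nu_e\Delta_e,0)$ is a self-stress.

Add these wheels with coefficients $a_v=-\tau N^2\beta(p_v/N)$, where $\beta\ge0$ is a fixed nonzero smooth function with compact support in $(0,1)^2$. The resulting $\nu_e$ are second differences of $a$, so $\|r\|_\infty\le C\tau$.

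The certificate of [3]–[5] concerns the chordal cost

$$\sum_e|p'_j-p'_i-u'_i(1-\nu_e)\Delta_e|^2+|u'_j-u'_i|^2,\qquad |u_i'|=1.$$

Choose the difference $d$ with $|\eta_e|\le\pi$. The cost at $x'$ exceeds the cost at $x^\circ$ by at least $\frac4{\pi^2}\|d\|_2^2+2\langle r,d\rangle$. By Theorem 2, $x^\circ$ is the unique minimizer for all $\tau\le c$.

The certificate requires the quadratic part of the Lagrangian to be positive semidefinite. Stationarity fixes the multiplier of $|u'_i|^2-1$ as $\sum_{e=(i,j)}\nu_e(1-\nu_e)$. At $p_i'=p_i^2/2$ and $u_i'=p_i$, the quadratic part equals

$$\frac{5m}4+\sum_e\nu_e\Big(\Big|\frac{p_i+p_j}2\Big|^2-\frac14\Big)=\frac{5m}4+3\sum_va_v\le CN^2-c\tau N^4.$$

So for large $N$ the certificate fails once $\tau\ge C/n$, while (7) proves optimality up to a constant $\tau$.

## VI. Conclusion

Under a local covering assumption and uniformly small noise, size, shape and drift do not prevent small residuals from certifying a planar pose graph solution. Holes can prevent it, and each is controlled by one force and one torque. Without holes, the same estimate gives a uniform basin for Gauss-Newton and a global guarantee for its online use. Open questions include numerical values of the constants, the best dependence on the width under random noise, and the three-dimensional case.

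## Appendix I

We construct the patches and prove Lemma 2. A path is *short* if it has at most $C$ edges. By Assumption 1, poses at bounded walking distance are joined by a short path, and each edge lies on boundedly many of the short paths used below. Write $\mathcal B(z,R)$ for a disc.

*Patches.* Fix large constants $C_1$ and $D_0$, depending on $K$. Each cell of $\mathcal M$ has a *small patch* $P$, consisting of the edges whose tails lie within walking distance $C_1$ of its center. Its enlargement $P^*$ adds short paths joining these tails.

Call a lattice point *deep* if its depth is at least $D_0$. By Vitali's covering lemma, there are deep points $z_k$, with $R_k=D(z_k)/100$, such that the discs $\mathcal B(z_k,R_k/3)$ are disjoint and the discs $\mathcal B(z_k,R_k)$ cover all deep points. If two of the discs $\mathcal B(z_k,50R_k)$ meet, their radii differ by a factor of at most $3$. Comparing areas shows that these discs have bounded overlap.

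The $k$-th *large patch* consists of the edges whose tails have reference position in $\mathcal B(z_k,6R_k)$. For $P^*$ we use $\mathcal B(z_k,50R_k)$.

*Charts.* For two configurations $x,x'$, let $g_i$ be the rigid motion taking $x_i$ to $x_i'$. By (6), $g_j(p_j)-g_i(p_j)=e^{\iota\varphi_i}s_e$. Hence

$$|e^{\iota\varphi_j}-e^{\iota\varphi_i}|\le|d_e|,\qquad |g_j(w)-g_i(w)|\le|d_e|\,(1+|w-p_j|). \tag{10}$$

Let $x$ be regular, and let $g_i^\circ$ take $x_i^\circ$ to $x_i$. Put $h(z)=g^\circ_{i(z)}(z)$ at the lattice points of $\mathcal M$, so that $|h(z)-p_{i(z)}|\le K$. Split each cell whose four corners lie in $\mathcal M$ into two triangles, and interpolate $h$ affinely.

Apply (10) to $x^\circ$ and $x$ along short paths. Around a lattice point $z$ of depth at least $10$, it shows that $h-g^\circ_{i(z)}$ is $C\varepsilon_0$-Lipschitz on $\mathcal B(z,3)$. Fix $\varepsilon_0$ so small that $h$ is $1.1$-bi-Lipschitz, and so a homeomorphism onto an open set, on each such disc.

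We now use the standard lifting argument for local quasi-isometries [17]. Let $U_k=\mathcal B(h(z_k),30R_k)$. Every radius of $U_k$ lifts through $h$ from $z_k$, because a partial lift has length at most $33R_k$ and so stays in a compact part of $\mathcal B(z_k,50R_k)$. The lifts define a continuous inverse branch $h_k^{-1}$ on $U_k$. It is $1.1$-Lipschitz, since $U_k$ is convex.

Moreover, $h$ maps $\mathcal B(z_k,20R_k)$ into $U_k$. By uniqueness of lifts, $h_k^{-1}\circ h$ is the identity on that disc.

*Proof of Lemma 2.* For a small patch, take $\alpha=\varphi_i$ at one tail and sum (10) along short paths.

For a large patch, put $h'(z)=g_{i(z)}(h(z))$ at lattice points and interpolate affinely. For a triangle $T$, let $\delta_T$ be the sum of $|d_e|$ over short paths joining the poses assigned to its vertices. If $z,z'$ are vertices of $T$, then

$$h'(z')-h'(z)-e^{\iota\varphi_{i(z)}}\big(h(z')-h(z)\big)=(g_{i(z')}-g_{i(z)})(h(z')).$$

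By (10), the right side has modulus at most $C\delta_T$. So on the part of $U_k$ corresponding to $T$, the gradient of $\Psi=h'\circ h_k^{-1}$ is within $C\delta_T$ of the rotation by $\varphi_{i(z)}$.

Apply Theorem 1 on $U_k$, and let $\alpha$ be the angle of the resulting rotation. The images of the triangles have areas bounded above and below, so

$$\sum_{z\in\mathbb Z^2\cap\mathcal B(z_k,10R_k)}|e^{\iota\varphi_{i(z)}}-e^{\iota\alpha}|^b\le C\sum_{T\subset\mathcal B(z_k,40R_k)}\delta_T^b\le C\|d\|_{b,P^*}^b.$$

Each tail in $P$ is joined by a short path to $i(z)$, where $z$ is a nearest lattice point. With (10), this gives the first claim.

For the second, apply the first to $x'=x+s(q,\psi)$. The resulting angles are $O(s)$ modulo $2\pi$. Divide by $s$ and let $s\to0$ along a subsequence. □

## Appendix II

We prove Lemma 3. By Lemma 1, it suffices to split the circulation $A$ of wrenches.

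*Transfer to the grid.* For each edge of $\mathcal H$, choose a short path in $\mathcal G$ between the poses assigned to the two cell centers. Extend this linearly to a map $\pi$ on flows. Let $\pi_i$ be a short path from pose $i$ to the pose assigned to the center of its cell. Then $\mathcal C_e=e+\pi_j-\pi(\gamma_e)-\pi_i$ is a short closed walk.

Since $A$ is a circulation, $\sum_eA_e(\pi_j-\pi_i)=0$. Therefore, by (5),

$$A=\sum_eA_e\,\mathcal C_e+\sum_{z\in\mathcal M\cap\mathbb Z^2}\Lambda(z)\,\pi(\partial z)+\sum_O\Lambda_O\,\pi\Big(\sum_{z\in O\cap\mathbb Z^2}\partial z\Big). \tag{11}$$

Each term of the first sum has entries at most $C|r_e|$. Assign it to the small patch of the cell of its tail.

In the last sum, $\sum_{z\in O}\partial z$ is the boundary of a face of the connected plane graph $\mathcal H$. It is a closed walk of at most $4\ell_O$ steps that visits every cell of $\mathcal M$ touching $O$. Each edge of $\mathcal H$ occurs at most twice among these walks. The terms of the last sum are thus the required $r_O$.

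*The potential.* It remains to split the middle sum. Redefine $\Lambda$ to be zero on the holes. For a lattice point $z\in\mathcal M$, let $\Lambda^0(z)$ be the value of $\Lambda(z)$ at $h(z)$, and $\Lambda^1(z)$ its gradient. Let $J(z)$ be the largest size at $h(z)$ of $\Lambda(z)-\Lambda(z')$ over the four neighbors $z'$. Set $\Lambda^0,\Lambda^1,J$ to zero outside $\mathcal M$.

By (5), $J(z)$ is at most $C\sum|r_e|$ over boundedly many nearby edges, plus $C(T_O+\ell_OF_O)$ for each adjacent hole $O$. Hence $\max J\le C(\|r\|_\infty+B(r))$. For neighbors $z,z'$ with $z\in\mathcal M$,

$$|\Lambda^1(z)-\Lambda^1(z')|\le J(z),\qquad |\Lambda^0(z)-\Lambda^0(z')|\le C\big(J(z)+|\Lambda^1(z)|\big). \tag{12}$$

Put

$$N(z)=J(z)+\frac{|\Lambda^1(z)|}{D(z)}+\frac{|\Lambda^0(z)|}{D(z)^2}.$$

A lattice path of at most $2D(z)$ steps leads from $z$ out of $\mathcal M$. Summing (12) along it gives $N(z)\le C\max J$. This bound does not involve the shape of $\mathcal M$.

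*Localization.* Fix a smooth $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\beta_k=\beta(|h-h(z_k)|/R_k)$ on $\mathcal B(z_k,20R_k)$, and $\beta_k=0$ elsewhere. It equals $1$ on $\mathcal B(z_k,1.5R_k)$ and vanishes outside $\mathcal B(z_k,4R_k)$.

Put $\chi_k=\beta_k\prod_{l<k}(1-\beta_l)$. Then $\sum_k\chi_k=1$ near every deep point. In the coordinate $w=h(z)$, bounded overlap gives $|\nabla\chi_k|\le C/R_k$ and $|\nabla^2\chi_k|\le C/R_k^2$.

Let $\mathsf T_w$ denote the first-order Taylor polynomial at $w$ in this coordinate. Define the affine function $\Lambda_k(z)=\mathsf T_{h(z)}[\chi_k\Lambda(z)]$, taken as zero outside the support of $\chi_k$. For neighbors $z,z'\in\mathcal B(z_k,5R_k)$,

$$\Lambda_k(z')-\Lambda_k(z)=(\mathsf T_{h(z')}-\mathsf T_{h(z)})[\chi_k\Lambda(z)]+\mathsf T_{h(z')}\big[\chi_k(\Lambda(z')-\Lambda(z))\big].$$

Between $h(z)$ and $h(z')$, the Hessian of $\chi_k\Lambda(z)$ is at most $CN(z)$. The last term has size at most $CJ(z)$. So the whole difference has size at most $CN(z)$ at $h(z)$. Assign the circulation $\sum_z\Lambda_k(z)\pi(\partial z)$ to the $k$-th large patch, which contains its support when $D_0$ is large.

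The remainder $\Lambda(z)-\sum_k\Lambda_k(z)$ vanishes at deep points. Elsewhere it has size at most $CN(z)$ at $h(z)$, because $D(z)<D_0$. Assign its multiple of $\pi(\partial z)$ to the small patch of a cell at $z$.

Every entry of every $r_P$ is now at most $C$ times a sum of boundedly many nearby values of $|r_e|$ and $N(z)$. This proves (i).

For (iii), the potential is scalar and satisfies $|\Lambda(z)|\le CD(z)\|F\|_\infty$. Use (11) with $\Lambda_k(z)=\chi_k(z)\Lambda(z)$. Its increments, and the remainders at points that are not deep, are at most $C\|F\|_\infty$.

*Proof of (ii).* It suffices to show $\sum_z\omega N^2\le C\Gamma\sum_z\omega J^2$. Let $R\in\{1,2,4,\dots\}$, let $z_0$ be a lattice point with depth in $[R,2R)$, and let $Q$ be the lattice square of half-side $4R$ centered at $z_0$.

Without holes, a lattice path outside $\mathcal M$ runs from within distance $2R$ of $z_0$ to infinity. It meets each concentric square ring of half-side between $2R$ and $4R$. Let $g$ vanish outside $\mathcal M$. Then $g$ has a zero on each such ring, so $\sum|g|^2\le CR^2\sum|\nabla g|^2$ along the ring.

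These rings occupy a fixed fraction of $Q$. Together with the Poincaré inequality on $Q$, they bound the mean of $g$, and we obtain

$$\sum_Q|g|^2\le CR^2\sum_Q|\nabla g|^2.$$

Apply this to $\Lambda^1$ and then to $\Lambda^0$, using (12):

$$R^{-2}\sum_Q|\Lambda^1|^2+R^{-4}\sum_Q|\Lambda^0|^2\le C\sum_QJ^2.$$

Let $z_0$ range over a maximal $R$-separated set of lattice points with depth in $[R,2R)$. The squares cover all such points with bounded overlap. On each square $\omega$ varies by a bounded factor, since $R\le\rho\le L$. Summing over the squares and over the at most $C\Gamma$ values of $R$ proves (ii). □

## Appendix III

We prove Theorem 6. Write $\xi=v+\nu$, where $v$ is the $\Omega$-orthogonal projection of $\xi$ onto $\mathcal T_{x^\circ}$. Then $\Omega\nu$ is a self-stress at $x^\circ$. Both parts are centered Gaussian vectors with covariance at most $\sigma^2\Omega^{-1}$. So, with probability at least $1-\kappa$,

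$$\|v\|_\infty,\ \|\nu\|_\infty\le s:=C\sigma\sqrt{\log(m/\kappa)}.$$

The rest of the argument is deterministic. We use weights with $L=C_2\rho\sqrt\Gamma$, where $C_2$ is a large constant.

*Weighted projection.* Let $x$ be regular. Split an edge vector as $g=t+\Omega^{-1}r$, with $t\in\mathcal T_x$ and $r$ a self-stress. We claim that

$$\|r\|_{[\omega]}+\|t\|_{[\omega]}\le C\|g\|_{[\omega]}. \tag{13}$$

Let $\omega_P$ be the value of $\omega$ on one edge of $P$, and form the self-stress $r'=\sum_P\omega_Pr_P$. On $P$ we have $|\omega_P-\omega_e|\le C(\rho/L)\omega_e$. Bounded overlap and Lemma 3(ii) give

$$\|r'-\omega r\|_{[1/\omega]}\le C\frac{\rho\sqrt\Gamma}{L}\|r\|_{[\omega]}\le\frac1{2K^2}\|r\|_{[\omega]}$$

when $C_2$ is large. Since $\langle r',t\rangle=0$,

$$\frac1{2K}\|r\|_{[\omega]}^2\le\langle r',\Omega^{-1}r\rangle=\langle r',g\rangle\le2\|r\|_{[\omega]}\|g\|_{[\omega]}.$$

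This proves (13).

*The nonlinear error.* Let $x$ be regular and stationary. Put $d=\mu(x)-\mu(x^\circ)$ and $\zeta=d-v$. The residual is $\zeta-\nu$, so $\Omega(\zeta-\nu)\perp\mathcal T_x$.

Take $\omega=\exp(-|\cdot-z_*|/L)$, and let $Z=\sup_{z_*}\|\zeta\|_{[\omega]}$. Then $\|\zeta\|_\infty\le Z$, and bounded density gives $\sum_e\omega_e\le CL^2$.

Split $\omega\zeta=t+\Omega^{-1}r$ at $x$. By (13) for the weight $1/\omega$, both $\|t\|_{[1/\omega]}$ and $\|r\|_{[1/\omega]}$ are at most $CZ$. Moreover,

$$K^{-1}\|\zeta\|_{[\omega]}^2\le\langle\omega\zeta,\Omega\zeta\rangle=\langle t,\Omega\nu\rangle+\langle r,d\rangle-\langle r,v\rangle.$$

For the first term, split $\Omega\nu$ at $x^\circ$ and use Lemma 4(ii) with exponents $(\infty,2)$:

$$|\langle t,\Omega\nu\rangle|\le Cs\sum_P\|d\|_{2,P^*}\|t\|_{2,P^*}\le Cs\|d\|_{[\omega]}\|t\|_{[1/\omega]}\le Cs(sL+Z)Z.$$

For the other two, split $r$ at $x$. Use both parts of Lemma 4 with $x'=x^\circ$ and exponents $(2,4)$, then Cauchy-Schwarz and Lemma 3(ii):

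$$|\langle r,d\rangle|+|\langle r,v\rangle|\le C\sum_P\|r_P\|_2\Big(\sum_{e\in P^*}(|v_e|^4+|\zeta_e|^4)\Big)^{1/2}\le C\sqrt\Gamma\,Z\,(s^2L+Z^2).$$

Taking the supremum over $z_*$ gives

$$Z\le C_3\sqrt\Gamma\,(s^2L+sZ+Z^2). \tag{14}$$

Put $Z_0=2C_3\sqrt\Gamma s^2L$. Then $\sqrt\Gamma s\le C\sqrt\Sigma$ and $\sqrt\Gamma Z_0\le C\Sigma$. For small $\Sigma$, a stationary point with $Z\le2Z_0$ is therefore regular and satisfies the hypotheses of Theorem 3. Also $C_3\sqrt\Gamma(s+2Z_0)\le1/2$, so (14) improves its bound to $Z\le Z_0$.

*Continuation in the noise.* Replace $\xi$ by $\tau\xi$, with $0\le\tau\le1$. The same $s$ serves for every $\tau$. At $\tau=0$, the minimizer $x^\circ$ has $Z=0$.

Suppose a minimizer $x_\tau$ has $Z\le Z_0$, and let $x_{\tau'}$ be any global minimizer for $\tau'$. The two costs differ by $-2(\tau'-\tau)\langle\Omega\xi,\mu(x)\rangle$ plus a constant. By (8),

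$$\|\mu(x_{\tau'})-\mu(x_\tau)\|_\Omega\le4|\tau'-\tau|\,\|\xi\|_\Omega.$$

For a sufficiently small step, independent of $\tau$, the point $x_{\tau'}$ has $Z\le2Z_0$, and hence $Z\le Z_0$. Finitely many steps reach $\tau=1$. There the residuals are at most $s+Z_0\le C\sqrt\Sigma$, and the errors are at most $2s$.

For an exploration, apply this result to each $\mathcal G_k$ with failure probability $\kappa/m$. This at most doubles $\Sigma$. A union bound and Theorem 5 complete the proof. □
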